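# A short convergence proof for augmented Lagrangians with adaptive precision control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Dostál, Friedlander and Santos on their inexact augmented Lagrangian algorithm for strictly convex quadratic programs with linearly independent equality constraints: the iterates and multipliers converge from any start, and the penalty parameter stays bounded. The proof compares the multiplier error with the feasibility error before and after one update. These two inequalities also give R-linear convergence and, for penalty parameters above an explicit threshold, an error estimate with no additive term for inexact minimization. The thresholds originally printed for that estimate are too small, as we show by examples, so we prove it with corrected ones.

**AMS classification:** Primary 90C20; Secondary 65K05

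**Key words and phrases:** Quadratic programming, augmented Lagrangians, inexact minimization, bounded penalty parameter

## 1 Introduction

Consider the problem

$$\text{minimize}\quad h(x)=\tfrac12x^TBx-c^Tx\qquad\text{subject to}\quad Dx=d, \tag{1.1}$$

where $B\in\mathbb R^{p\times p}$ is symmetric positive definite and $D\in\mathbb R^{m\times p}$ has rank $m$. The method of Hestenes [9] and Powell [11] alternates updates of a multiplier $\mu$ with minimizations in $x$ of

$$L(x,\mu,\rho)=h(x)+\mu^T(Dx-d)+\frac\rho2\|Dx-d\|^2,$$

whose gradient is

$$g(x,\mu,\rho)=Bx-c+D^T\bigl(\mu+\rho(Dx-d)\bigr). \tag{1.2}$$

The classical theory, including inexact minimization, is in Bertsekas [1]. Using a criterion related to that of Hager [8], Dostál, Friedlander and Santos [5] stop each minimization once $\|g\|\le M\|Dx-d\|$, where $M>0$ is arbitrary. Their main result has three parts: global convergence (Theorem 3.2 of [5]), boundedness of the penalty parameter (Theorem 3.4), and reduction of the multiplier error by a factor $O(1/\rho)$ once $\rho$ exceeds a threshold (Theorem 3.3).

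We prove the first two parts under the original hypotheses, with an R-linear rate in addition. The third is false with the thresholds printed in [5]. We prove its conclusions with corrected thresholds and show why the corrections are needed.

The argument in [5] inverts two block matrices that depend on $\rho$ and applies the Sherman–Morrison–Woodbury formula. It then bounds the multipliers, bounds the iterates, identifies their limit points, and treats the penalty parameter by a separate computation. A corrigendum appeared in [6], and the simplest treatment of this algorithm known to us is in Chapter 4 of Dostál's book [4]. As we recall it, that treatment derives a contraction of the multipliers from perturbation estimates for the penalized problem, distinguishes cases according to whether the penalty reaches the contraction threshold, and then returns to the feasibility error. It includes corrected estimates and R-linear convergence, so we claim no priority for these statements. We did not have the texts of [4, 6] at hand, and our comparison with them rests on this recollection.

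The idea of bounding the error by the Kuhn–Tucker residual at the *updated* multiplier is also known. It underlies the local analyses of Fernández and Solodov [7] and Kanzow and Steck [10]. Fast decrease of a residual is used to bound penalty parameters in [10] and by Birgin, Fernández and Martínez [2], for other updating rules. For convex quadratic programs with exact minimization, Delbos and Gilbert [3] prove global linear decrease of the constraint value.

Our contribution is to reduce the whole analysis of the algorithm in [5] to one identity and two triangle inequalities. Chained in one order, the two inequalities give the error estimate. Chained in the other, they give boundedness of the penalty and convergence. The proof inverts no matrix that depends on $\rho$, uses no compactness, and needs neither boundedness nor contraction of the multipliers to obtain convergence. It invokes no result from the works above.

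Section 2 contains the algorithm and the error estimate, and Section 3 completes the proof of the main result. Section 4, which that proof does not use, deals with the incorrect statements in [5]. Section 5 concludes.

Norms are Euclidean, and our notation is as follows.

- $(\widehat x,\widehat\mu)$ is the unique solution of $B\widehat x+D^T\widehat\mu=c$, $D\widehat x=d$.
- $S=DB^{-1}D^T$, a positive definite matrix with extreme eigenvalues $\beta_1\le\beta_m$.
- $K=M\|D\|\,\|B^{-1}\|/\beta_1$ and $C=K+\beta_1^{-1}$.
- $e^k=Dx^k-d$ and $r^k=g(x^k,\mu^k,\rho_k)$.

## 2 The Algorithm and Its Error Estimate

The following is the algorithm of [5].

**Algorithm 2.1.** Choose $\eta_0,\rho_0,M>0$, $\alpha\in(0,1)$, $\beta>1$ and $\mu^0\in\mathbb R^m$. For $k=0,1,2,\dots$ perform these steps.

*Step 1.* Take any $x^k$ with

$$\|r^k\|\le M\|e^k\|. \tag{2.1}$$

*Step 2.* Put

$$\mu^{k+1}=\mu^k+\rho_ke^k. \tag{2.2}$$

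*Step 3.* If

$$\|e^k\|\le\eta_k, \tag{2.3}$$

put $(\rho_{k+1},\eta_{k+1})=(\rho_k,\alpha\eta_k)$. Otherwise put $(\rho_{k+1},\eta_{k+1})=(\beta\rho_k,\eta_k)$.

Step 1 can always be carried out, since the minimizer $\overline x$ of $L(\cdot,\mu^k,\rho_k)$ satisfies (2.1). If $D\overline x\ne d$, so do all points near $\overline x$, and any convergent inner method meets the criterion in finitely many steps. If $D\overline x=d$, then (1.2) shows that $\overline x=\widehat x$, so the inner method itself converges to the solution of (1.1).

**Theorem 2.2.** *At every iteration of Algorithm 2.1 with $\rho_k>K$,*

$$\|\mu^{k+1}-\widehat\mu\|\le\frac{C}{\rho_k-K}\,\|\mu^k-\widehat\mu\|. \tag{2.4}$$

Both this theorem and the convergence theorem come from the next lemma, which places no restriction on $\rho_k$.

**Lemma 2.3.** *At every iteration of Algorithm 2.1,*

$$\|\mu^{k+1}-\widehat\mu\|\le C\|e^k\|, \tag{2.5}$$

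$$(\rho_k-K)\|e^k\|\le\|\mu^k-\widehat\mu\|. \tag{2.6}$$

*Proof:* By (1.2), (2.2) and $c=B\widehat x+D^T\widehat\mu$,

$$r^k=B(x^k-\widehat x)+D^T(\mu^{k+1}-\widehat\mu). \tag{2.7}$$

Put $w=S^{-1}DB^{-1}r^k$, so that $\|w\|\le K\|e^k\|$ by (2.1). Multiply (2.7) by $S^{-1}DB^{-1}$ and use $D(x^k-\widehat x)=e^k$. The resulting identity, and its equivalent form under (2.2), are

$$\mu^{k+1}-\widehat\mu=w-S^{-1}e^k,\qquad \mu^k-\widehat\mu=w-(S^{-1}+\rho_kI)e^k. \tag{2.8}$$

The symmetric matrix $S^{-1}$ has its eigenvalues in $(0,\beta_1^{-1}]$. Hence $\|S^{-1}e^k\|\le\beta_1^{-1}\|e^k\|$ and $\|(S^{-1}+\rho_kI)e^k\|\ge\rho_k\|e^k\|$. The triangle inequality now gives (2.5) and (2.6). $\square$

*Proof of Theorem 2.2:* Bound $\|e^k\|$ in (2.5) by means of (2.6). $\square$

The two estimates of [5, Theorem 3.3], with corrected thresholds, follow at once.

**Corollary 2.4.** *Let $\rho_k\ge\overline\rho>K$.*

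*(i) With $M_2=C\overline\rho/(\overline\rho-K)$,*

$$\|\mu^{k+1}-\widehat\mu\|\le\frac{M_2}{\rho_k}\|\mu^k-\widehat\mu\|. \tag{2.9}$$

*(ii) If $\overline\rho\ge2K+\beta_1^{-1}$, then*

$$\|\mu^{k+1}-\widehat\mu\|\le\frac{\overline\rho}{\rho_k}\|\mu^k-\widehat\mu\|. \tag{2.10}$$

*When $DD^T=I$, it suffices that $\overline\rho\ge2M\|B\|\,\|B^{-1}\|+\|B\|$.*

*Proof:* For (i), insert $\rho_k-K\ge\rho_k(1-K/\overline\rho)$ in (2.4). The hypothesis of (ii) says that $\overline\rho-K\ge C$, so $M_2\le\overline\rho$. If $DD^T=I$, then $\|D\|=1$ and $y^TSy\ge\|D^Ty\|^2/\|B\|=\|y\|^2/\|B\|$ for all $y$, so $\beta_1^{-1}\le\|B\|$. $\square$

## 3 Global Convergence

The next theorem contains Theorems 3.2 and 3.4 of [5].

**Theorem 3.1.** *For every run of Algorithm 2.1 on problem (1.1), the sequence $\{\rho_k\}$ is eventually constant, and*

$$\|x^k-\widehat x\|+\|\mu^k-\widehat\mu\|=O(\alpha^k),$$

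*where the implied constant may depend on the run.*

*Proof:* Inequality (2.6) at iteration $k$ and inequality (2.5) at iteration $k-1$ give

$$(\rho_k-K)\|e^k\|\le C\|e^{k-1}\|\qquad(k\ge1). \tag{3.1}$$

Suppose that the test (2.3) fails infinitely often. Then $\rho_k\to\infty$, so (3.1) gives $\|e^k\|\le\frac\alpha2\|e^{k-1}\|$ for all large $k$, whence $\|e^k\|=o(\alpha^k)$. But Step 3 ensures $\eta_k\ge\alpha^k\eta_0$. Thus (2.3) holds for all large $k$, a contradiction.

Therefore (2.3) holds from some index $j$ on. For $k\ge j$ we have $\rho_k=\rho_j$ and $\|e^k\|\le\eta_k=\alpha^{k-j}\eta_j$. By (2.1) and (2.5), both $r^k$ and $\mu^{k+1}-\widehat\mu$ are $O(\alpha^k)$. By (2.7) and the invertibility of $B$, so is $x^k-\widehat x$. $\square$

## 4 Numerical examples

Theorem 3.3 of [5] asserts (2.9), for some $M_2$, whenever $\rho_k\ge\overline\rho>\sqrt K$. It asserts (2.10) whenever $DD^T=I$ and $\rho_k\ge\overline\rho>M+\sqrt M+\|B\|$. Both claims rest on Lemma 2.5 of [5], in whose proof a factor $\rho+\beta_m^{-1}$ multiplying the gradient term is lost between formulas (2.26) and (2.18). The following examples show that the statements themselves must change. In both, $c=0$ and $d=0$, so $\widehat x=0$ and $\widehat\mu=0$.

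**Example 4.1.** Let $p=m=1$, $B=b>0$ and $D=1$, so that $K=M$ and $C=M+b$. Start from $\mu^0=M-b-\rho_0$. The point $x^0=1$ has $e^0=1$ and $r^0=M$, so it satisfies (2.1), and it gives $\mu^1=M-b$. Table 1 shows two instances.

Table 1. Counterexamples with $b=1$ and $\overline\rho=\rho_0$

| Claim in [5] | $M$ | Printed threshold | $\rho_0$ | $\mu^0-\widehat\mu$ | $\mu^1-\widehat\mu$ |
|---|---|---|---|---|---|
| Theorem 3.3(i) | 4 | 2 | 3 | 0 | 3 |
| Theorem 3.3(ii) | 16 | 21 | 22 | −7 | 15 |

More generally, for any $0<\rho_0<K$, the choice $b=K-\rho_0$ gives $\mu^0=\widehat\mu\ne\mu^1$. So $K$ is the smallest threshold depending on $K$ alone for which Corollary 2.4(i) holds. In particular, the printed part (i) follows from our corollary when $K\le1$, and it fails for some problem for each $K>1$.

For fixed $\rho_0>K$, the ratio of the two sides of (2.4) at $k=0$ is $|M-b|(\rho_0-M)/\bigl((M+b)(\rho_0-M+b)\bigr)$. This tends to $1$ as $b\to0$, so (2.4) cannot be improved by a constant factor.

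**Example 4.2.** Given any $M,\rho_0>0$, choose $0<t\le\min\{1,M/(1+\rho_0)\}$ and put

$$B=\begin{pmatrix}t^2&t\\t&2\end{pmatrix},\qquad D=(0\;\;1),\qquad\mu^0=0,\qquad x^0=\begin{pmatrix}-(2+\rho_0)/t\\1\end{pmatrix}.$$

Then $B$ is positive definite, $\|B\|\le3$ and $DD^T=I$. Since $e^0=1$ and $r^0=(-t(1+\rho_0),0)^T$, condition (2.1) holds. Yet $\mu^0=\widehat\mu$ and $\mu^1=\rho_0\ne\widehat\mu$. Hence no threshold depending only on $M$ and an upper bound for $\|B\|$ can guarantee (2.10).

The lost factor also affects Theorem 2.3 of [5], which is the following statement with $\tau/\rho$ in place of $\sigma$. We have not needed it, but (2.8) repairs it as well.

**Proposition 4.3.** *Let $\rho>0$, $\tau\ge0$ and $\sigma=\tau(\rho+\beta_m^{-1})/\rho<1$. Given $x\in\mathbb R^p$ and $\mu\in\mathbb R^m$, put $e=Dx-d$, $r=g(x,\mu,\rho)$ and $\widetilde\mu=\mu+\rho e$. If*

$$\|r\|\le\tau\,\frac{(\rho+\beta_m^{-1})(\beta_1+\rho^{-1})}{\|D\|\,\|B^{-1}\|}\,\|e\|, \tag{4.1}$$

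*then*

$$\|\widetilde\mu-\widehat\mu\|\le\left(\frac{\tau}{1-\sigma}+\frac1{1+\rho\beta_1}\right)\|\mu-\widehat\mu\|.$$

*Proof:* Put $T=(I+\rho S)^{-1}$ and $z=TDB^{-1}r$. Then $\|T\|=1/(1+\rho\beta_1)$ and $\|TS\|=1/(\rho+\beta_m^{-1})$, and (4.1) gives $\|z\|\le\sigma\|e\|$.

The identities (2.8) do not depend on (2.1), so they apply to $x$, $\mu$ and $\rho$. Multiplying the second by $TS$, and then using $\widetilde\mu=\mu+\rho e$ and $I-\rho TS=T$, we get

$$e=z-TS(\mu-\widehat\mu),\qquad\widetilde\mu-\widehat\mu=\rho z+T(\mu-\widehat\mu).$$

The first equation gives $(1-\sigma)\|e\|\le\|\mu-\widehat\mu\|/(\rho+\beta_m^{-1})$. Hence $\rho\|z\|\le\rho\sigma\|e\|\le\tau\|\mu-\widehat\mu\|/(1-\sigma)$. Taking norms in the second equation finishes the proof. $\square$

The first row of Table 1 satisfies (4.1) with $\rho=3$ and $\tau=3/4$, for which $\sigma=1$. It therefore refutes the printed Theorem 2.3 and shows that $\sigma=1$ cannot be allowed.

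## 5 Conclusions

For problem (1.1), the adaptive stopping rule makes the feasibility error control the next multiplier error. Once $\rho_k>K$, the current multiplier error in turn controls the feasibility error, with the factor $1/(\rho_k-K)$. Both facts come from the single identity (2.7). Together they yield the error estimate for $\rho_k>K$ and, for all admissible initial parameters, an eventually constant penalty and R-linear convergence.
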